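# On the Descent Methods of Wu for the Monotone Variational Inequality Problem: a Correction and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wu (1992) stated that a family of descent methods, using Newton or projection directions, converges for every continuously differentiable monotone variational inequality on a compact convex set. The statement is false as printed: with either direction, the iterates can stay away from all solutions. We change one test in the algorithm, so that a step must decrease the merit function by a small prescribed amount. Under Wu's hypotheses we then give a short proof that the distance from the iterates to the solution set tends to zero. The proof rests on one inequality, valid for both directions, and never differentiates the merit function. It also covers every run of the original algorithm in which the parameter is increased infinitely often. The iterates converge to a single point when the solution is unique. Without uniqueness, the Newton iterates may fail to do so.

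**Key words:** Variational inequalities, Monotone mapping, Regularized gap function, Descent method, Newton method.

## 1 Introduction

Given a nonempty compact convex set $\Omega\subset R^n$ and a continuously differentiable mapping $s:R^n\to R^n$ that is monotone on $\Omega$, we seek $v^*\in\Omega$ with

$$s(v^*)^T(v-v^*)\ge 0,\qquad \forall v\in\Omega. \tag{1}$$

We write $S$ for the set of solutions.

The descent methods for (1) that concern us fall into three groups. The first minimizes the gap function of Auslender (1976). Marcotte and Dussault (1987) showed that the Newton direction decreases this function without strong monotonicity. The second minimizes a fixed regularized gap function, under assumptions stronger than monotonicity (Fukushima, 1992; Taji et al., 1993; Wu et al., 1993; recently Alshahrani, 2026). The third weakens the regularization whenever a sufficient descent test fails, and needs only monotonicity. This idea is due to Zhu and Marcotte (1993), for directions of projection type. It was developed by Patriksson (1994), Panicucci et al. (2009) and Bigi et al. (2009), and it is the closest earlier work to ours.

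The algorithm VIP of Wu (1992) admits the Newton direction as well as the projection direction, together with a variable metric. It weakens the regularization only when the exact line search returns the step zero. Wu's main theorem, his Proposition 3.2, asserts that the iterates converge to a solution. His proof ends with the weaker assertion that a subsequence does.

Both assertions are false, so the theorem cannot be proved exactly as printed. We prove the following instead.

- If a step is accepted only when it gains at least $\theta/\alpha^2$, then $\operatorname{dist}(v^l,S)\to0$. Here $\alpha$ is the regularization parameter and $\theta>0$ is arbitrary. This holds for both directions, from any feasible starting point, and for any continuous positive definite metric.
- The same conclusion holds for the unchanged algorithm ($\theta=0$) on every run in which $\alpha$ is increased infinitely often.
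- The unchanged algorithm can fail on other runs, with either direction. For every $\theta\ge0$, the Newton iterates can oscillate between neighborhoods of two solutions.

The usual proofs in the third group compute a gradient or generalized gradient of the merit function. They then use a limiting argument to show that the line search makes enough progress for fixed $\alpha$, and finally let $\alpha$ vary. Wu uses a gradient formula, upper semicontinuity of the algorithmic map and the convergence theorem of Zangwill (1969). Our proof needs no derivative of the merit function or of the metric, and no continuity of the direction. The analysis for fixed $\alpha$ becomes one sentence: a nonnegative quantity cannot drop by a fixed amount forever.

Some ingredients are borrowed. The first half of the proof of Proposition 3.1 is a finite-step form of the computation of Marcotte and Dussault (1987). Inequality (8), which joins the two directions, is implicit in Wu's proof. Acceptance thresholds that shrink after each failure are standard in direct search (Kolda et al., 2003); see also Konnov (2018).

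Section 2 fixes the notation. Section 3 contains the algorithm and the proof, section 4 the counterexamples, and section 5 our conclusions.

## 2 Preliminaries and results

Throughout, $\Omega$ and $s$ are as in section 1. Monotonicity means that $(s(v)-s(w))^T(v-w)\ge0$ for all $v,w\in\Omega$. The norm is Euclidean, and $s'(v)$ is the Jacobian matrix of $s$. The metric $D(v)$ is a symmetric positive definite matrix depending continuously on $v\in\Omega$; Wu assumes it differentiable. For $u,v\in\Omega$ and $\alpha>0$ (Wu's $\alpha_1$), put

$$q(v,u)=\tfrac12(u-v)^TD(v)(u-v),\qquad \phi_\alpha(v,u)=s(v)^T(v-u)-\frac{q(v,u)}{\alpha},$$

$$f_\alpha(v)=\max_{u\in\Omega}\phi_\alpha(v,u),\qquad g(v)=\max_{u\in\Omega}s(v)^T(v-u). \tag{2}$$

Both functions in (2) are continuous, by compactness, and nonnegative, by the choice $u=v$. By definition, $g(v)=0$ exactly when $v\in S$. The unique maximizer of $\phi_\alpha(v,\cdot)$ on $\Omega$ is denoted by $P_\alpha(v)$.

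Let $R$ be the diameter of $\Omega$, $L$ the maximum of $\|s'(v)\|$ on $\Omega$, and $Q$ the maximum of $q$ on $\Omega\times\Omega$. Let $\lambda>0$ be a lower bound for the eigenvalues of $D(v)$ on $\Omega$.

Since $s'$ and $q$ are uniformly continuous on these compact sets, there is a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ and the following property. For all $v,h,u\in\Omega$, $t\in(0,1]$ and $w=v+t(h-v)$,

$$R\,\|s(w)-s(v)-t\,s'(v)(h-v)\|\le t\,\omega(t), \tag{3}$$

$$|q(w,u)-q(v,u)|\le\omega(t). \tag{4}$$

**Proposition 2.1** *For $u,v\in\Omega$ and $\alpha>0$:*

P1) *$f_\alpha(v)+Q/\alpha$ is nonincreasing in $\alpha$ and is at least $g(v)$;*

P2) $\phi_\alpha(v,u)\le f_\alpha(v)-\dfrac{\lambda}{2\alpha}\|u-P_\alpha(v)\|^2$.

**Proof.** For P1), note that $f_\alpha(v)+Q/\alpha=\max_u\{s(v)^T(v-u)+(Q-q(v,u))/\alpha\}$ and $Q-q\ge0$. For P2), expand the quadratic $\phi_\alpha(v,\cdot)$ about its maximizer. The linear term is nonpositive on $\Omega$ by optimality, and the Hessian is $-D(v)/\alpha$. □

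## 3 A globally convergent method

At $v\in\Omega$ the search direction is $h-v$, where $h\in\Omega$ is chosen in one of Wu's two ways:

A1) (Newton) $h$ is any point with $[s(v)+s'(v)(h-v)]^T(u-h)\ge0$ for all $u\in\Omega$;

A2) (projection) $h=P_\alpha(v)$.

A point as in A1) exists, because every variational inequality with a continuous mapping on a nonempty compact convex subset of $R^n$ has a solution (Hartman and Stampacchia, 1966).

**Proposition 3.1** *Let $v\in\Omega$ and $\alpha>0$, and let $h$ satisfy* A1) *or* A2). *Put $K=L^2R^2/(2\lambda)$. Then, for $0<t\le1$,*

$$f_\alpha(v+t(h-v))\le(1-t)f_\alpha(v)+K\alpha t^2+\Big(t+\frac1\alpha\Big)\omega(t). \tag{5}$$

**Proof.** Write $w=v+t(h-v)$ and $p=P_\alpha(v)$. We first show that

$$s(w)^T(w-p)\le(1-t)\,s(v)^T(v-p)+t\,\omega(t), \tag{6}$$

by splitting $w-p$ into $w-h$ and $h-p$. Monotonicity gives $s(w)^T(v-h)\le s(v)^T(v-h)$. Since $w-h=(1-t)(v-h)$,

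$$s(w)^T(w-h)\le(1-t)\,s(v)^T(v-h). \tag{7}$$

Next, the vector $z=s(v)+s'(v)(h-v)$ satisfies

$$z^T(h-p)\le0. \tag{8}$$

Under A1) take $u=p$; under A2) we have $h=p$. Now (3) says that $R\,\|s(w)-(1-t)s(v)-tz\|\le t\,\omega(t)$. With (8), this gives

$$s(w)^T(h-p)\le(1-t)\,s(v)^T(h-p)+t\,\omega(t). \tag{9}$$

The sum of (7) and (9) is (6).

Let $u\in\Omega$ be arbitrary. By (6) and (4),

$$
\begin{aligned}
\phi_\alpha(w,u)&=s(w)^T(w-p)+s(w)^T(p-u)-q(w,u)/\alpha\\
&\le\phi_\alpha(v,u)-t\,s(v)^T(v-p)+(s(w)-s(v))^T(p-u)+(t+1/\alpha)\,\omega(t).
\end{aligned}
$$

We bound the first three terms using P2), $s(v)^T(v-p)\ge f_\alpha(v)$ and $\|s(w)-s(v)\|\le tLR$, respectively. Their sum is at most

$$(1-t)f_\alpha(v)+tLR\,\|u-p\|-\frac{\lambda}{2\alpha}\|u-p\|^2\le(1-t)f_\alpha(v)+K\alpha t^2 .$$

Maximizing over $u$ gives (5). □

The algorithm follows. For $\theta=0$ the test on $\Delta_l$ always holds, and the algorithm is Wu's VIP.

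**VIP($\theta$)**

| | | |
|---|---|---|
| Initialization | 1 | Choose $v^0\in\Omega$, $\alpha_0>0$, $\beta>1$ and $\theta\ge0$. Set $l=0$. |
| Iteration | 2 | Stop if $v^l\in S$. |
| | 3 | Choose $h^l$ by A1) or A2), with $v=v^l$ and $\alpha=\alpha_l$. |
| | 4 | Let $t_l$ minimize $f_{\alpha_l}(v^l+t(h^l-v^l))$ over $[0,1]$. Let $\Delta_l$ be $f_{\alpha_l}(v^l)$ minus this minimum. |
| | 5 | If $t_l>0$ and $\Delta_l\ge\theta/\alpha_l^2$, set $v^{l+1}=v^l+t_l(h^l-v^l)$ and $\alpha_{l+1}=\alpha_l$ (*descent step*). Otherwise set $v^{l+1}=v^l$ and $\alpha_{l+1}=\beta\alpha_l$ (*null step*). Increase $l$ by one. |
| End Iteration | | |

**Proposition 3.2 (Global Convergence)** *Let $s$ be continuously differentiable and monotone on the nonempty compact convex set $\Omega$, and let $D$ be continuous, symmetric and positive definite on $\Omega$. Let $\{v^l\}$ be an infinite sequence generated by* VIP($\theta$). *Suppose that $\theta>0$, or that $\theta=0$ and infinitely many null steps occur. Then $\{v^l\}$ lies in $\Omega$, $g(v^l)\to0$ and $\operatorname{dist}(v^l,S)\to0$. In particular, every cluster point solves* (1), *and $\{v^l\}$ converges to the solution if it is unique.*

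**Proof.** The iterates lie in $\Omega$ by convexity. If $\theta>0$, there are also infinitely many null steps: otherwise $\alpha_l$ would eventually equal a constant $\alpha$, and $f_\alpha\ge0$ would drop by at least $\theta/\alpha^2$ at every later iteration. Hence $\alpha_l\to\infty$ in both cases.

Put $V_l=f_{\alpha_l}(v^l)+Q/\alpha_l$. This quantity does not increase at a descent step. By P1), it does not increase at a null step either, and $V_l\ge g(v^l)\ge0$. So $V_l$ has a limit $V\ge0$.

Fix $\tau>0$ and consider a null step with $\alpha_l\ge\tau$. There $\Delta_l\le\theta/\alpha_l^2$, so (5) with $t=\tau/\alpha_l$ gives

$$f_{\alpha_l}(v^l)\le K\tau+\frac{\theta}{\tau\alpha_l}+\Big(1+\frac1\tau\Big)\,\omega\Big(\frac{\tau}{\alpha_l}\Big). \tag{10}$$

Letting $l\to\infty$ through the null steps, we get $V\le K\tau$. Since $\tau$ is arbitrary, $V=0$, and so $g(v^l)\to0$. The remaining claims follow because $\Omega$ is compact, $g$ is continuous, and $g$ vanishes only on $S$. □

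**Remark.**

- The choice between A1) and A2) may change from one iteration to the next. If only A2) is used, $s$ need only be monotone and $L$-Lipschitz on $\Omega$, because (9) is then trivial and (3) is not needed.

- For $\theta>0$, backtracking can replace the exact line search. Try those of the steps $t=1,\frac12,\frac14,\dots$ that are at least $\alpha_l^{-2}$. Accept the first that gains $\theta/\alpha_l^2$, and make a null step if none does. At a null step with $\alpha_l$ large, some rejected step equals $\tau'/\alpha_l$ with $\tau\le\tau'\le2\tau$. Then (10) holds with $\tau'$ in place of $\tau$, and $V\le2K\tau$.

- The runs not covered are those with $\theta=0$ and $\alpha_l$ eventually equal to some $\alpha$. A weaker conclusion holds for them if $D$ is Lipschitz. In that case (4) holds with $Ct$ on the right for some constant $C$, so the term $\omega(t)/\alpha$ in (5) becomes $Ct/\alpha$. The values $f_\alpha(v^l)$ eventually decrease to a limit $\bar f$, and (5) gives $\bar f\le K\alpha t+\omega(t)+C/\alpha$ for every $t\in(0,1]$. Letting $t\downarrow0$ and using P1), we obtain $\limsup g(v^l)\le(C+Q)/\alpha$.

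## 4 Counterexamples

When $\alpha_l$ is eventually constant, Wu appeals to Zangwill's theorem. That theorem needs strict descent at every nonsolution, including the possible limits of the iterates. The test $t_l>0$ gives strict descent at most at the iterates themselves. Examples 4.1 and 4.2 show that this gap cannot be filled. In both we use the fact that

$$P_\alpha(v)=v-\alpha D(v)^{-1}s(v),\qquad f_\alpha(v)=\frac\alpha2\,s(v)^TD(v)^{-1}s(v) \tag{11}$$

whenever $v-\alpha D(v)^{-1}s(v)\in\Omega$.

**Example 4.1 ($\theta=0$, projection direction).** Let $\Omega$ be the disc $\|v\|\le6$ in $R^2$, and take $D=I$ and $\alpha_0=1$. With $J$ the rotation through a right angle, put

$$s(v)=Jv+\gamma v,\qquad \gamma=\gamma(v)=\big(\max\{\|v\|^2-1,0\}\big)^2 .$$

The matrix $J$ is skew, and $\gamma v$ is the gradient of the convex $C^2$ function $\frac16(\max\{\|v\|^2-1,0\})^3$. So $s$ is monotone and continuously differentiable. A solution satisfies $\gamma\|v\|^2=s(v)^Tv\le0$, so it is interior to $\Omega$ and is a zero of $s$. Hence $S=\{0\}$.

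If $\|v\|^2\le3$, then $\gamma\le4$ and $\|v-s(v)\|^2=\|v\|^2((1-\gamma)^2+1)\le30$. Thus (11) applies on this smaller disc, where $f_1(v)=\frac12\|v\|^2(1+\gamma^2)$ is a strictly increasing function of $\|v\|$.

Suppose that $\rho=\|v^l\|^2\in(1,\frac32]$, so that $\gamma=(\rho-1)^2\in(0,\frac14]$. On the search segment,

$$\|v^l-t\,s(v^l)\|^2=\rho\,((1-t\gamma)^2+t^2)\le3 .$$

The line search therefore minimizes this expression, which gives $t_l=\gamma/(1+\gamma^2)>0$ and

$$\|v^{l+1}\|^2=\frac{\rho}{1+(\rho-1)^4}\in(1,\rho).$$

If $\|v^0\|^2=\frac32$, then by induction no null step occurs and $\|v^l\|>1$ for all $l$. No subsequence approaches the solution.

**Example 4.2 ($\theta=0$, Newton direction).** Let $\Omega=[-2,2]^2$ and $\alpha_0=\frac1{12}$. For $v=(x,y)$ put

$$s(v)=(-e^{-x},\,y),\qquad F(v)=3+x^2-y,\qquad D(v)=\frac{\|s(v)\|^2}{F(v)}\,I .$$

On $\Omega$, the mapping $s$ is strongly monotone and $D$ is smooth and positive definite. The solution is $(2,0)$. On the rectangle $B=[-1,1]\times[0,1]$ we have $\|\alpha_0D^{-1}s\|=\alpha_0F/\|s\|\le4e/12<1$. So (11) applies, and $f_{\alpha_0}=F/24$ on $B$.

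Suppose that $v^l=(x,y)$ satisfies

$$-1\le x<0,\qquad 0<y\le1,\qquad 0<-x-y/2<1. \tag{12}$$

The unique Newton point is $(x+1,0)$, and the search segment lies in $B$. Along it, $F=3+(x+t)^2-(1-t)y$, so $t_l=-x-y/2>0$ and

$$v^{l+1}=\big(-y/2,\ (1-t_l)y\big).$$

This point again satisfies (12), the third quantity now being $t_l\,y/2$. If $v^0=(-1,1)$, no null step occurs and every iterate has $x<0$. Again no subsequence approaches the solution.

**Example 4.3 (any $\theta\ge0$, two cluster points).** Let $\Omega=[0,1]^2$, $D=I$ and $s(x,y)=(x^2,0)$, so that $S=\{0\}\times[0,1]$. For $x>0$ the point $h=(x/2,1-y)$ satisfies A1), and we always choose it. The function

$$f_\alpha(x,y)=\max_{0\le\xi\le x}\Big(x^2\xi-\frac{\xi^2}{2\alpha}\Big)$$

is independent of $y$ and strictly increasing in $x$, so $t_l=1$.

Starting from $(1,0)$, the iterate after $k$ descent steps is $(2^{-k},\,k\bmod2)$. There are infinitely many descent steps. Otherwise the sequence would stay at a nonsolution through infinitely many null steps, contrary to Proposition 3.2. Thus $(0,0)$ and $(0,1)$ are both cluster points.

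## 5 Conclusions

Wu's convergence theorem fails as printed. It holds under his hypotheses, in the form $\operatorname{dist}(v^l,S)\to0$, once the test $t_l>0$ is supplemented by $\Delta_l\ge\theta/\alpha_l^2$ with any $\theta>0$. The proof consists of inequality (5) and the monotonicity of $V_l$. Examples 4.1 and 4.2 show that the original test is insufficient for each direction. Example 4.3 shows that convergence to a single point cannot be asserted for the whole family.

We have not determined whether the corrected method converges to a single point when only the projection direction is used and the solution is not unique. We claim no rate of convergence.
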